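\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Normalizing and sampling arbitrary squared decomposable circuits\\ in smoothed polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Squared circuits are generative models that assign probabilities proportional to $|f(x)|^2$, where $f$ is a sum-product network whose weights may be negative or complex. Their normalizing constant is \#P-hard to compute in general. Known efficient methods require that all products follow one hierarchy of the variables, or that the circuit satisfies orthogonality constraints. We show that approximate inference needs neither restriction once the weights are slightly perturbed. Take any smooth decomposable circuit of size $m$ and perturb its weights independently by a relative amount $\sigma$. With high probability, the normalizing constant of the resulting model can be approximated to relative error $\eps$, and the model can be sampled, in time polynomial in $m$, $1/\sigma$ and $1/\eps$. The same holds for $|f|^\alpha$ with any fixed $\alpha>0$. This follows from a worst-case bound in terms of a condition number, which can be small even when cancellation reduces the output exponentially. The algorithm is a Markov chain that merges and splits the members of a population of partial assignments.
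\end{abstract}

\section{Introduction}

Probabilistic circuits describe a distribution on an exponentially large domain $\Sigma^n$ by a network of sums and products. When the network is smooth and decomposable and its weights are nonnegative, a single pass through it yields the normalizing constant or any marginal \cite{PD11,VCLTV21}. Admitting negative or complex weights can make models exponentially more compact \cite{LSM24,LMV25}. The output $f$ must then be converted into a distribution, through
\begin{equation}\label{eq:model}
 \pi_f(x)=\frac{|f(x)|^\alpha}{Z(f)},\qquad Z(f)=\sum_{x\in\Sigma^n}|f(x)|^\alpha .
\end{equation}
The choice $\alpha=2$ gives squared circuits, which include Born machines based on tree tensor networks. Other exponents correspond to changing the temperature of the model, and they determine its R\'enyi entropies.

The one-pass algorithm does not apply to \eqref{eq:model}. If the circuit is \emph{structured}, meaning that all products split the variables according to one binary tree, then $|f|^2$ has a decomposable circuit of quadratic size. Without this assumption, computing $Z(f)$ is \#P-hard for $\alpha=2$ \cite{VCLTV21}. Loconte, Javaloy and Vergari \cite{LJV25} obtain tractable squares for certain unstructured circuits by imposing orthogonality, so that the cross terms vanish. Neither approach covers unconstrained weights on architectures that sum over many decompositions, such as the original sum-product networks for images \cite{PD11}.

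For circuits without cancellation, randomized approximation has been very successful. Gore et al.~\cite{GJKSM97} approximate the size of the support in quasi-polynomial time. Polynomial time was reached by Arenas et al.~\cite{ACJR21} for automata and by Meel and de Colnet \cite{MC26} for all monotone decomposable circuits; see \cite{Simple26,Faster26} for subsequent improvements. These algorithms assign each sample of a sum gate to one of its summands, and they rely on the sum being at least as large as each summand. For signed quantities, Bhattacharyya et al.~\cite{BCFM26} approximate the $\ell_1$ norm of the difference of two circuits, provided that both are structured by the same tree. Jiang et al.~\cite{JCSH24} approximately contract random tensor networks whose entries have a positive mean. This leaves the question of whether \eqref{eq:model} admits efficient inference when both the architecture and the signs are arbitrary.

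In this work, we answer the question affirmatively in the sense of smoothed analysis \cite{ST04}. We introduce a condition number $\kappa$, which compares the norms of subcircuits with the norms of their first and second derivatives in the weights. Theorem~\ref{thm:cond} shows that, for every fixed $\alpha>0$ and every smooth decomposable circuit, one can approximate $Z(f)$ and sample from $\pi_f$ in time polynomial in the size of the circuit and in $\kappa$. An inverse-polynomial random perturbation of arbitrary weights makes $\kappa$ polynomial, which gives Theorem~\ref{thm:smoothed}. We are not aware of an earlier polynomial-time guarantee, smoothed or otherwise, for unconstrained signed weights on general decomposable architectures. The worst-case problem without a bound on $\kappa$ is not settled here.

The difficulty lies in the depth. A bound on $\kappa$ allows one to sample a gate from its children by rejection, at a polynomial overhead, but these overheads multiply from one level to the next. We avoid this in two steps. First, we prove that an assignment can be assembled from smaller pieces in so many ways that blocking all of them requires two rare events on disjoint sets of variables. Probabilities of failure are therefore squared at each level, which compensates for the overhead. By duality, there exists an assembly plan that overuses no piece. Second, we show that the existence of this plan makes a simple Markov chain mix rapidly. The plan itself never has to be computed.

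Several classical ideas enter the proof. Our pieces are the gates and gate quotients of Valiant et al.~\cite{VSBR83}. The argument that finds a way to split a piece resembles the use of orientations of separations in the theory of branchwidth \cite{RS91}, and the squaring of failure probabilities is familiar from reliable computation \cite{vN56}. The Markov chain is a reversible clustering process with a product-form equilibrium, as in \cite{Kelly79}. Chains on partial solutions with estimated weights go back to \cite{SJ89,JSV04}, and the use of flows to bound mixing times to \cite{Sinclair92}.

Section~\ref{sec:prelim} defines the condition number and bounds it for perturbed circuits. Section~\ref{sec:assembly} constructs the assembly plan. Section~\ref{sec:sampling} analyzes the Markov chain and derives the main results.

\section{Preliminaries on decomposable circuits}\label{sec:prelim}

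Throughout, $\alpha>0$, $n\ge2$, and $\Sigma$ is an alphabet of size $q\geq 2$. A function $c:\Sigma^S\to\mathbb{C}$ with $S\subseteq[n]$ has \emph{scope} $S_c=S$. We write
$$
 Z(c)=\sum_y|c(y)|^\alpha,\qquad \|c\|=Z(c)^{1/\alpha},\qquad \pi_c=|c|^\alpha/Z(c)\quad\text{if }c\ne0 .
$$
The restriction of an assignment $y$ to a set $P$ is $y_P$, and $y_d$ abbreviates $y_{S_d}$. The product of two functions with disjoint scopes is written $a\otimes b$. Running times count arithmetic operations, comparisons, evaluations of $|\cdot|^\alpha$ and draws of uniform random numbers.

\begin{definition}\label{def:circuit}
A \emph{circuit} is a finite collection of gates with nonempty scopes. A \emph{leaf} is an arbitrary function of one variable, given by its table. Every other gate $g$ has a list of \emph{rules} $e=(g;a,b)$, where $a,b$ are gates with $S_g=S_a\sqcup S_b$, and computes
$$
 g=\sum_{e=(g;a,b)}\theta_e\;a\otimes b,\qquad \theta_e\in\mathbb{C}.
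$$
The output gate $f$ has scope $[n]$. The size $m$ is the number of gates plus the number of rules.
\end{definition}

This is the usual form of a smooth decomposable circuit with alternating sums and binary products \cite{VCLTV21}. Different rules of a gate may split its scope in unrelated ways.

A \emph{parse tree} of a gate $u$ is obtained by choosing a rule of $u$ and continuing recursively with its two children until leaves are reached. Its value is the product of its weights and leaves, and $u$ is the sum of the values of its parse trees. For a gate $v$ with $S_v\subseteq S_u$, the \emph{context} $[u:v]$ is the corresponding sum over the trees with root $u$ in which $v$ occurs, is not expanded, and contributes the factor $1$. Its scope is $S_u\setminus S_v$. Thus $[v:v]=1$, and $[u:v]=0$ if $u\neq v$ and $S_u=S_v$. In all other cases,
\begin{equation}\label{eq:context}
 [u:v]=\sum_{e=(u;a,b),\ S_v\subseteq S_a}\theta_e\,[a:v]\otimes b ,
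\end{equation}
where the two children of a rule are regarded as unordered.

We refer to gates and to contexts with nonempty scope as \emph{blocks}. There are at most $m^2$ blocks, and each can be evaluated at a point in $O(m)$ operations. For a block $c$ and a set $E$ of rules, let $c_E$ be the sum of the values of those parse trees of $c$ that use all rules in $E$. The nodes of a parse tree have distinct scopes, so no rule is used twice. Hence $c$ is affine in each weight, and $c_E=\big(\prod_{e\in E}\theta_e\,\partial/\partial\theta_e\big)c$.

\begin{definition}\label{def:kappa}
The \emph{condition number} of a circuit is the least $\kappa\in[1,\infty]$ such that $\|c_E\|\le\kappa\|c\|$ for all blocks $c$ and all sets $E$ of at most two rules. It is infinite if $c=0\ne c_E$ for some such pair.
\end{definition}

Circuits with nonnegative weights and leaves have $\kappa=1$. However, a small condition number does not limit the total amount of cancellation. Consider a product of $n/2$ gates, each having two rules with the same pair of leaves and with weights $1$ and $-1/2$. Here $\kappa\le4$, although removing the signs multiplies the output by $3^{n/2}$.

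Our perturbation model is as follows. The architecture, the leaves and nominal weights $\bar\theta_e\in\mathbb{C}$ are arbitrary. Given $0<\sigma\le1$ and scales $s_e>0$ with $s_e\ge|\bar\theta_e|$, we set
\begin{equation}\label{eq:perturb}
 \theta_e=\bar\theta_e+\sigma s_e\xi_e ,
\end{equation}
where the $\xi_e$ are independent real random variables with densities bounded by $1$ and $\EE|\xi_e|\le1$. Standard normal variables and uniform variables on $[-1,1]$ both qualify. Taking $s_e=|\bar\theta_e|$, after deleting rules of weight zero, gives relative perturbations.

\begin{lemma}\label{lem:smooth}
Let $k_\alpha=\max\{1,2^{1/\alpha-1}\}$ and $0<\delta_0<1$. With probability at least $1-\delta_0$, the circuit with weights \eqref{eq:perturb} satisfies
$$
 \kappa\le\Big(\frac{12\,k_\alpha m^5}{\sigma\delta_0^2}\Big)^2 .
$$
\end{lemma}
\begin{proof}
Fix a block $c$, a set $E$ with $|E|\le1$, and a rule $e\notin E$. Conditioned on all weights other than $\theta_e$, we have $c_E=A+\theta_eB$ and $c_{E\cup\{e\}}=\theta_eB$ for fixed functions $A,B$. Set $\tau=\sigma\delta_0/(4k_\alpha m^4)$ and consider the event
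\begin{equation}\label{eq:small}
 \|c_E\|<\tau s_e\|B\| .
\end{equation}
It is empty if $B=0$. Otherwise, if it occurs for two values $\xi,\xi'$ of $\xi_e$, the inequality $\|g-h\|\le k_\alpha(\|g\|+\|h\|)$ gives $\sigma|\xi-\xi'|\le2k_\alpha\tau$. Its probability is therefore at most $2k_\alpha\tau/\sigma=\delta_0/(2m^4)$. There are at most $m^4$ triples $(c,E,e)$, so \eqref{eq:small} occurs for none of them with probability at least $1-\delta_0/2$.

By Markov's inequality, $\sum_e|\xi_e|\le2m/\delta_0$ with probability at least $1-\delta_0/2$, and then $|\theta_e|\le3ms_e/\delta_0$ for all $e$. When both events hold,
$$
 \|c_{E\cup\{e\}}\|\le\frac{3m}{\delta_0\tau}\|c_E\|=\frac{12k_\alpha m^5}{\sigma\delta_0^2}\|c_E\|
$$
for all triples. Applying this at most twice, starting from $c_\emptyset=c$, proves the claim.
\end{proof}

\section{Assembling assignments with low congestion}\label{sec:assembly}

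\subsection{A separator property of well-conditioned circuits}

Only one property of the circuit is needed in what follows, and it is convenient to state it abstractly. A \emph{family} is a collection of at most $M$ \emph{items}, where $M\geq 2$. Each item $c$ has a nonempty scope $S_c\subseteq[n]$ and a nonzero weight function $w_c:\Sigma^{S_c}\to[0,\infty)$. We set $Z_c=\sum_yw_c(y)$ and $\pi_c=w_c/Z_c$. For each $i\in[n]$, exactly one item has scope $\{i\}$. This item has $w\equiv1$ and is called an \emph{atom}.

A \emph{tiling} of $P\subseteq[n]$ is a set of at most three items whose scopes partition $P$. Its weight at $y\in\Sigma^P$ is the product of $\pi_d(y_d)$ over its items $d$. Let $W_P(y)$ be the largest weight at $y$ of a tiling of $P$, with $W_P=0$ if there is no tiling and $W_\emptyset=1$.

\begin{definition}\label{def:sep}
Let $C\ge q$. A family is \emph{$C$-separable} if the following holds for every item $c$ that is not an atom and every $y\in\supp\pi_c$. Let $\chi$ be any $\{0,1\}$-valued function on the subsets of $S_c$ with $\chi(S_c)=1$ and $\chi(P)=0$ for $|P|\le1$. Then $S_c$ can be partitioned into three proper, possibly empty, subsets such that
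\begin{equation}\label{eq:sep}
 \chi(P_1)+\chi(P_2)+\chi(P_3)\ne1
 \qquad\text{and}\qquad
 \pi_c(y)\le C\prod_{i=1}^3W_{P_i}(y_{P_i}).
\end{equation}
\end{definition}

One may think of $\chi$ as marking sets of variables that contain a fault. The definition provides a factorization of $y$ in which either no part is marked or at least two parts are.

\begin{lemma}\label{lem:sep}
Consider a circuit with condition number at most $\kappa<\infty$. Form a family from the $n$ atoms and all nonzero blocks $c$ with $|S_c|\ge2$, using $w_c=|c|^\alpha$. This family has at most $M=m^2+n$ items and is $C$-separable with $C=(2m^2\kappa)^\alpha q^5$.
\end{lemma}
\begin{proof}
Fix $c$, $y$ and $\chi$. For a gate $g$, set $P_g=S_g\cap S_c$. For a rule $e=(g;a,b)$, set
$$
 \Delta_e=\chi(P_g)-\chi(P_a)-\chi(P_b).
$$
Over the rules of any parse tree of $c$, these numbers telescope to $1$. Indeed, the root contributes $\chi(S_c)=1$, while leaves and the unexpanded gate of a context contribute $0$. Summing over all parse trees, weighted by their values, gives
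$$
 c(y)=\sum_e\Delta_e\,c_{\{e\}}(y).
$$
Since $|\Delta_e|\le2$, there is a rule $e=(g;a,b)$ with $\Delta_e\ne0$ and $|c_{\{e\}}(y)|\ge|c(y)|/(2m)>0$.

We now factorize $c_{\{e\}}$. The scopes in a parse tree are nested or disjoint, which leaves three cases.
\begin{itemize}
\item[(a)] If $c$ is a gate $u$, then $c_{\{e\}}=\theta_e\,[u:g]\otimes a\otimes b$.
\item[(b)] If $c=[u:v]$ and $S_v\subsetneq S_g$, we may assume that $S_v\subseteq S_a$. Then $c_{\{e\}}=\theta_e\,[u:g]\otimes[a:v]\otimes b$.
\item[(c)] If $c=[u:v]$ and $S_v\cap S_g=\emptyset$, then every parse tree that uses $e$ uses exactly one rule $e'=(p;a',b')$ with $S_v\subseteq S_{a'}$ and $S_g\subseteq S_{b'}$, namely the rule at the lowest common ancestor of $v$ and $g$. Hence $c_{\{e\}}$ is the sum over such $e'$ of
$$
 c_{\{e,e'\}}=\theta_e\theta_{e'}\,[u:p]\otimes[a':v]\otimes[b':g]\otimes a\otimes b .
$$
\end{itemize}
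In each case there is a set $E$ with $|E|\le2$ and $|c_E(y)|\ge|c(y)|/(2m^2)$ such that $c_E$ is a scalar multiple of a product of blocks $d$ with disjoint scopes. Since $\Delta_e\ne0$, both $P_a$ and $P_b$ are nonempty. Each of them is the scope of one factor, and at most three further factors cover $O=S_c\setminus P_g$. By Definition~\ref{def:kappa},
$$
 \pi_c(y)\le(2m^2\kappa)^\alpha\,\frac{|c_E(y)|^\alpha}{Z(c_E)}=(2m^2\kappa)^\alpha\prod_d\pi_d(y_d).
$$
Replacing each factor that depends on a single variable by the corresponding atom costs a factor of at most $q^5$. Thus the inequality in \eqref{eq:sep} holds for both partitions $(O,P_a,P_b)$ and $(O,P_g,\emptyset)$.

If $\chi(O)+\chi(P_a)+\chi(P_b)\ne1$, we take the first partition. Otherwise $\chi(O)+\chi(P_g)=1+\Delta_e\ne1$. This rules out $O=\emptyset$, so the second partition consists of proper subsets and satisfies \eqref{eq:sep}.
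\end{proof}

\subsection{Congestion bounds for separable families}

Until Theorem~\ref{thm:cond}, we work with a fixed $C$-separable family. Its items are listed as $c_1,c_2,\ldots$ in order of nondecreasing scope size.

A \emph{reaction} $\rho=(c;d_1,\ldots,d_r)$ consists of an item $c$, its \emph{product}, and a set of $2\le r\le9$ items, its \emph{reactants}, whose scopes partition $S_c$. It is \emph{admissible} at $y\in\supp\pi_c$ if
\begin{equation}\label{eq:admissible}
 \pi_c(y)\le C\prod_{i=1}^r\pi_{d_i}(y_{d_i}).
\end{equation}
If $c$ is not an atom, an admissible reaction always exists: apply Definition~\ref{def:sep} with any $\chi$ and take the union of three tilings of largest weight.

An \emph{assembly} of $(c,y)$ is a tree with root $(c,y)$. For an atom, it has no other nodes. Otherwise, the root is expanded by a reaction that is admissible at $y$, and its subtrees are assemblies of the pairs $(d_i,y_{d_i})$. An assembly has at most $2n$ nodes, all with different scopes. The next lemma shows that most assignments can still be assembled after a few nodes have been forbidden. Its bound does not deteriorate with the depth of the assemblies.

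\begin{lemma}\label{lem:fault}
Let $X_d\subseteq\supp\pi_d$ be sets with
$$
 p:=\sum_d\pi_d(X_d)\le p_0:=\frac1{36\,CM^9}.
$$
Let $B_c$ be the set of all $y\in\supp\pi_c$ such that every assembly of $(c,y)$ contains a node $(d,v)$ with $v\in X_d$. Then $\pi_c(B_c)\le2p$ for every item $c$.
\end{lemma}
\begin{proof}
We use induction on $|S_c|$. Since $p<1/q$, atoms have $X_c=B_c=\emptyset$.

Let $|S_c|\ge2$. For each $P\subsetneq S_c$ and each $v\in\Sigma^P$ with $W_P(v)>0$, select a tiling of weight $W_P(v)$. Call $(P,v)$ \emph{marked} if the selected tiling contains an item $d$ with $v_d\in B_d$. All other pairs are unmarked, including all pairs with $|P|\le1$. There are at most $M^3$ tilings altogether, and the weight of each is a product probability measure. By the induction hypothesis,
\begin{equation}\label{eq:marked}
 \sum_{(P,v)}W_P(v)\le M^3,\qquad \sum_{(P,v)\text{ marked}}W_P(v)\le M^3\cdot3\cdot2p .
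\end{equation}

Now let $y\in B_c\setminus X_c$. Set $\chi(S_c)=1$, and for $P\subsetneq S_c$ let $\chi(P)$ indicate whether $(P,y_P)$ is marked. Definition~\ref{def:sep} provides a partition $P_1,P_2,P_3$ satisfying \eqref{eq:sep}. In particular, $W_{P_i}(y_{P_i})>0$ for each $i$. If no part were marked, the union of the three selected tilings would be an admissible reaction with $y_d\notin B_d$ for every reactant $d$. As $y\notin X_c$, this would contradict $y\in B_c$. Hence at least two parts are marked, say $P_1$ and $P_2$.

The three pairs $(P_i,y_{P_i})$ determine $y$. Summing \eqref{eq:sep} over $y$ and using \eqref{eq:marked} therefore gives
$$
 \pi_c(B_c\setminus X_c)\le C\,(6M^3p)^2M^3=p^2/p_0\le p .
$$
Together with $\pi_c(X_c)\le p$, this completes the induction.
\end{proof}

By duality, Lemma~\ref{lem:fault} yields the assembly plan announced in the introduction. For a function $\lambda_\rho$ on the assignments of the product of $\rho$ and for a reactant $d$, let $\lambda_{\rho\to d}$ denote the marginal of $\lambda_\rho$ on $\Sigma^{S_d}$.

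\begin{proposition}\label{prop:flow}
Let $K=72\,nCM^{10}$. Restrict attention to the first $j$ items, for any $j$, and to the reactions among them. There are nonnegative functions $\lambda_d$ and $\lambda_\rho$ such that
\begin{align}
 \lambda_d&=\pi_d+\sum_{\rho\text{ with reactant }d}\lambda_{\rho\to d}&&\text{for every item }d,\label{eq:in}\\
 \lambda_c&=\sum_{\rho\text{ with product }c}\lambda_\rho&&\text{for every item $c$ that is not an atom}.\label{eq:out}
\end{align}
Moreover, $\lambda_d\le K\pi_d$ for every $d$, and for every $\rho=(c;d_1,\ldots,d_r)$,
\begin{equation}\label{eq:cap}
 \lambda_\rho(y)\le K\min\Big\{\pi_c(y),\;C\prod_{i=1}^r\pi_{d_i}(y_{d_i})\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
Assemblies of the first $j$ items involve only these items. Consider the following finite zero-sum game. The first player chooses an assembly $T(c,y)$ for every item $c$ and every $y\in\supp\pi_c$. This defines the loads
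$$
 \lambda_d(v)=\sum_{c,y}\pi_c(y)\,\mathbf 1\{(d,v)\text{ is a node of }T(c,y)\}.
$$
The second player chooses a pair $(d,v)$ with $\pi_d(v)>0$ and receives $\lambda_d(v)/\pi_d(v)$.

A mixed strategy of the second player can be written as $h_d(v)\pi_d(v)$, where $h\ge0$ and $\sum_d\ip{\pi_d}{h_d}=1$. Its payoff is $\sum_d\ip{\lambda_d}{h_d}$. In response, choose each $T(c,y)$ to minimize the largest value of $h$ on its nodes, and denote this minimum by $h^*_c(y)$. For $t\ge0$, set $X_d=\{v:h_d(v)>t\}$ and $p(t)=\sum_d\pi_d(X_d)$. Then $\{h^*_c>t\}$ is the set $B_c$ of Lemma~\ref{lem:fault}, and
$$
 \pi_c(h^*_c>t)\le p(t)/p_0 .
$$
Indeed, this follows from the lemma if $p(t)\le p_0$, and it is trivial otherwise. Integrating over $t$ gives $\ip{\pi_c}{h_c^*}\le1/p_0$. The payoff is therefore at most $2nM/p_0=K$.

By the minimax theorem, the first player has a mixed strategy whose expected loads satisfy $\lambda_d\le K\pi_d$ for all $d$. Let $\lambda_\rho(y)$ be the part of the expected load of $(c,y)$ for which this node is expanded by $\rho$. This gives \eqref{eq:out}. Every node is either a root or a child of exactly one node, which gives \eqref{eq:in}. Finally, \eqref{eq:cap} follows from $\lambda_\rho\le\lambda_c\le K\pi_c$ and \eqref{eq:admissible}.
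\end{proof}

\section{Sampling and normalization}\label{sec:sampling}

\subsection{A Markov chain on populations}

Suppose that we know numbers $z_d\in[Z_d/2,\,2Z_d]$ for the first $j$ items. Give each of these items $N$ \emph{slots}. A slot of $d$ is either empty, written $\bot$, or holds an element of $\supp\pi_d$. A \emph{population} $\eta$ specifies the contents of all slots.

Let $t\in\{1/N,2/N,\ldots,1\}$. Set $t_d=t$ for the last item $d=c_j$, and $t_d=1$ for the others. Let $\mu=\mu_{j,t}$ be the distribution under which all slots are independent and each slot of $d$ has the law $\nu_d$ given by
$$
 \nu_d(\bot)=\frac1{1+\zeta_d},\qquad \nu_d(y)=\frac{t_dw_d(y)/z_d}{1+\zeta_d},\qquad \zeta_d=\frac{t_dZ_d}{z_d}.
$$
The item $c_j$ is not a reactant of any reaction among the first $j$ items. Consequently,
\begin{equation}\label{eq:nu}
 \nu_d(\bot)\ge\frac13\ \text{ and }\ \nu_d(y)\ge\frac{\pi_d(y)}{3N}\ \text{ for all }d,
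 \qquad \nu_d(y)\ge\frac{\pi_d(y)}3\ \text{ for all reactants }d .
\end{equation}

A step of the chain $P_{j,t}$ does nothing with probability $1/2$. Otherwise, it picks a \emph{move type} uniformly from the following list, and one uniformly random slot of each item involved.
\begin{itemize}
\item There is one type for each reaction $(c;d_1,\ldots,d_r)$. If the chosen slots hold $(y;\bot,\ldots,\bot)$, it proposes $(\bot;y_{d_1},\ldots,y_{d_r})$, and conversely.
\item There is one type for each atom and each symbol $x\in\Sigma$. If the chosen slot holds $\bot$, it proposes $x$, and conversely.
\end{itemize}
If the slots hold anything else, the population is unchanged. A proposal $\eta'$ is accepted with probability $\min\{1,\mu(\eta')/\mu(\eta)\}$, which does not involve the unknown $Z_d$. The chain is lazy and reversible with respect to $\mu$, and it has at most $R=M^{10}+nq$ move types.

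For the analysis, set
\begin{equation}\label{eq:params}
 L=3^9KC,\qquad \gamma=\frac1{2R(K+9)},\qquad \beta=2L\exp\Big(-\frac{2\gamma^2N}{9L^2}\Big).
\end{equation}
While one reactant is being assembled, the completed ones have to be stored in the population. The following lemma shows that this barely changes its distribution. We write $\eta[J\leftarrow v]$ for the result of overwriting the slots $J$ with the values $v$.

\begin{lemma}\label{lem:hide}
Consider at most nine distinct items. Let $\nu$ be the product of their slot laws, and let $J$ consist of one uniformly random slot of each, chosen independently of one another and of $\eta\sim\mu$. Let $\psi$ be a nonnegative measure with $\psi\le L\nu$ and total mass $|\psi|$. Then every function $G$ with values in $[0,1]$ satisfies
$$
 \Big|\sum_v\psi(v)\,\EE\,G(\eta[J\leftarrow v])-|\psi|\,\EE\,G(\eta)\Big|\le\gamma\,\EE\,G(\eta)+\beta .
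$$
\end{lemma}
\begin{proof}
Since $\mu$ is a product measure, the sum equals $\EE[G(\eta)U(\eta)]$, where $U(\eta)$ is the average of $\psi(\eta_J)/\nu(\eta_J)$ over $J$. We have $0\le U\le L$ and $\EE U=|\psi|$. Moreover, $U$ depends on at most $9N$ slots, and changing one of them changes $U$ by at most $L/N$. The bounded differences inequality \cite[Theorem 6.2]{BLM13} shows that $|U-\EE U|>\gamma$ has probability at most $\beta/L$. Hence $\EE[G\,|U-\EE U|]\le\gamma\,\EE G+\beta$.
\end{proof}

For a set $\cA$ of populations, let $Q(\cA)=\sum_{\eta\in\cA,\,\eta'\notin\cA}\mu(\eta)P_{j,t}(\eta,\eta')$.

\begin{proposition}\label{prop:iso}
Set $H=4\cdot3^{10}RN^2KC$ and $s=4NR(K+9)\beta$. Then every set $\cA$ satisfies
$$
 \mu(\cA)\big(1-\mu(\cA)\big)\le H\,Q(\cA)+s/2 .
$$
\end{proposition}
\begin{proof}
Let $F$ be the indicator of $\cA$. For $y\in\supp\pi_d$, define
$$
 G_{d,y}(\eta)=\frac1N\sum_{\text{slots $k$ of $d$}}\big|F(\eta[k\leftarrow y])-F(\eta[k\leftarrow\bot])\big|,
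 \qquad \varphi_d(y)=\EE\,G_{d,y}(\eta),
$$
and set $\Phi=\sum_d\ip{\pi_d}{\varphi_d}$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} gives
\begin{equation}\label{eq:ES}
 \mu(\cA)\big(1-\mu(\cA)\big)\le\sum_{\text{slots }k}\EE\big(F(\eta)-F(\eta[k\leftarrow\bot])\big)^2\le N\Phi .
\end{equation}
We bound $\Phi$ with the help of the functions $\lambda$ from Proposition~\ref{prop:flow}.

\emph{One reaction.} Fix $\rho=(c;d_1,\ldots,d_r)$ and let $\lambda_\rho(y)>0$. Draw $\eta\sim\mu$ and one uniformly random slot of each of the $r+1$ items. Define $\eta^*$ by overwriting these slots with $(y;\bot,\ldots,\bot)$. For $0\le i\le r$, define $\eta^i$ by overwriting them with $(\bot;y_{d_1},\ldots,y_{d_i},\bot,\ldots,\bot)$. Then
\begin{equation}\label{eq:triangle}
 |F(\eta^*)-F(\eta^0)|\le|F(\eta^*)-F(\eta^r)|+\sum_{i=1}^r|F(\eta^i)-F(\eta^{i-1})| .
\end{equation}
We take expectations, multiply by $\lambda_\rho(y)$, and sum over $y$.

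For the left-hand side, apply Lemma~\ref{lem:hide} to $G_{c,y}$ and the items $d_1,\ldots,d_r$, with $\psi$ the unit mass at $(\bot,\ldots,\bot)$. This gives $\EE|F(\eta^*)-F(\eta^0)|\ge\varphi_c(y)-\gamma\varphi_c(y)-\beta$. Since $\lambda_\rho\le K\pi_c$,
\begin{equation}\label{eq:left}
 \sum_y\lambda_\rho(y)\,\EE|F(\eta^*)-F(\eta^0)|\ge\ip{\lambda_\rho}{\varphi_c}-K(\gamma\Phi+\beta).
\end{equation}

For the $i$th term of the sum in \eqref{eq:triangle}, fix $u\in\supp\pi_{d_i}$. Restrict the measure $\lambda_\rho/\pi_{d_i}(u)$ to $\{y:y_{d_i}=u\}$, and let $\psi_u$ be its image under
$$
 y\mapsto(\bot;y_{d_1},\ldots,y_{d_{i-1}},\bot,\ldots,\bot).
$$
This is a measure on the slot values of the $r$ items other than $d_i$. Its mass is $\lambda_{\rho\to d_i}(u)/\pi_{d_i}(u)$. By \eqref{eq:cap}, it gives the displayed tuple a mass of at most $KC\prod_{l<i}\pi_{d_l}(y_{d_l})$, so \eqref{eq:nu} implies $\psi_u\le L\nu$. Applying Lemma~\ref{lem:hide} to $G_{d_i,u}$ and $\psi_u$, and averaging over $u\sim\pi_{d_i}$, we obtain
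\begin{equation}\label{eq:right}
 \sum_y\lambda_\rho(y)\,\EE|F(\eta^i)-F(\eta^{i-1})|\le\ip{\lambda_{\rho\to d_i}}{\varphi_{d_i}}+\gamma\Phi+\beta .
\end{equation}
With $D_\rho(y)=\EE|F(\eta^*)-F(\eta^r)|$, the inequalities \eqref{eq:triangle}--\eqref{eq:right} combine to
$$
 \ip{\lambda_\rho}{\varphi_c}\le\ip{\lambda_\rho}{D_\rho}+\sum_{i=1}^r\ip{\lambda_{\rho\to d_i}}{\varphi_{d_i}}+(K+9)(\gamma\Phi+\beta).
$$

\emph{Summing over reactions.} By \eqref{eq:in}, \eqref{eq:out} and the choice of $\gamma$,
$$
 \sum_{c\text{ not an atom}}\ip{\lambda_c}{\varphi_c}\le\sum_\rho\ip{\lambda_\rho}{D_\rho}+\sum_d\ip{\lambda_d-\pi_d}{\varphi_d}+\frac\Phi2+R(K+9)\beta .
$$
The loads of all items other than atoms cancel, which leaves
\begin{equation}\label{eq:Phi}
 \frac\Phi2\le\sum_\rho\ip{\lambda_\rho}{D_\rho}+\sum_{\text{atoms }a}\ip{\lambda_a}{\varphi_a}+R(K+9)\beta .
\end{equation}

\emph{Comparison with the chain.} Each move type is chosen with probability at least $1/(2R)$. The acceptance rule therefore gives
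\begin{align*}
 2R\,Q(\cA)\ge{}&\sum_\rho\sum_y\min\Big\{\nu_c(y)\prod_i\nu_{d_i}(\bot),\ \nu_c(\bot)\prod_i\nu_{d_i}(y_{d_i})\Big\}D_\rho(y)\\
 &+\sum_{\text{atoms }a}\ \sum_{x\in\Sigma}\min\{\nu_a(\bot),\nu_a(x)\}\,\varphi_a(x).
\end{align*}
By \eqref{eq:nu} and \eqref{eq:cap}, the first minimum is at least $\lambda_\rho(y)/(3^{10}NKC)$. The second is at least $\pi_a(x)/(3N)\ge\lambda_a(x)/(3^{10}NKC)$. The two sums in \eqref{eq:Phi} thus add up to at most $2\cdot3^{10}RNKC\,Q(\cA)$. Inserting the resulting bound on $\Phi$ into \eqref{eq:ES} completes the proof.
\end{proof}

Proposition~\ref{prop:iso} says nothing about very small sets, so the chain needs a good initial distribution. We use the following result of Lov\'asz and Simonovits.

\begin{theorem}[{\cite[Section 1]{LS93}}]\label{thm:LS}
Consider a lazy Markov chain that is reversible with respect to $\mu$. Let $0<s<1/2$ and $0<h\le1$, and assume that $Q(\cA)\ge h(\mu(\cA)-s)$ whenever $s<\mu(\cA)\le1/2$. If the initial distribution is at most $b\mu$, then the distribution after $T$ steps is within total variation distance $bs+b(1-h^2/2)^T$ of $\mu$.
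\end{theorem}

Algorithm~\ref{alg:sample} obtains suitable initial distributions by introducing the items gradually.

\begin{algorithm}[ht]
\caption{Sampling from an item}\label{alg:sample}
\begin{algorithmic}
\State \textbf{Input:} Index $k$; estimates $z_d$ for the first $k$ items; parameters $N$, $T$.
\State \textbf{Output:} Approximate sample from $\pi_{c_k}$.
\For{$j=1,\ldots,k$}
 \State Add $N$ empty slots of $c_j$ to the population.
 \State For $t=1/N,2/N,\ldots,1$ in turn, perform $T$ steps of $P_{j,t}$.
\EndFor
\State \textbf{Return} the content of the first nonempty slot of $c_k$, or any assignment if there is none.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:sample}
Assume that $z_d\in[Z_d/2,\,2Z_d]$ for the first $k$ items, and let $0<\delta<1$. For suitable $N$ and $T$, polynomial in $n$, $M$, $C$ and $\log(1/\delta)$, the output of Algorithm~\ref{alg:sample} is within total variation distance $\delta$ of $\pi_{c_k}$.
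\end{corollary}
\begin{proof}
Let $\mu_{j,0}$ be the distribution obtained from $\mu_{j-1,1}$ by adding $N$ empty slots of $c_j$. For $j=1$, this is the empty population. Increasing $t$ by $1/N$ decreases no unnormalized weight, and it increases $\zeta_{c_j}$ by at most $2/N$. Hence
$$
 \mu_{j,t-1/N}\le(1+2/N)^N\mu_{j,t}\le8\,\mu_{j,t}.
$$
By Proposition~\ref{prop:iso}, the conductance hypothesis of Theorem~\ref{thm:LS} holds with $h=1/(2H)$. A Markov kernel does not increase total variation distance, so the errors of the at most $MN$ stages add up. Under $\mu_{k,1}$, all slots of $c_k$ are empty with probability at most $(2/3)^N$, and otherwise the first nonempty one has the law $\pi_{c_k}$. The total error is thus at most
$$
 8MN\Big(s+\exp\big(-T/(8H^2)\big)\Big)+(2/3)^N .
$$
The numbers $R$, $K$, $L$ and $1/\gamma$ are polynomially bounded and do not depend on $N$. By \eqref{eq:params}, a polynomial $N$ ensures that $8MNs+(2/3)^N\le\delta/2$, and in particular $s<1/2$. It remains to take $T=\lceil8H^2\log(16MN/\delta)\rceil$.
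\end{proof}

\subsection{Normalizing constants and smoothed complexity}

The estimates $z_d$ are computed one at a time, each from samples of earlier items.

\begin{proposition}\label{prop:Z}
Let $0<\eps,\delta<1$. One can compute numbers $z_c$ that satisfy $|\log(z_c/Z_c)|\le\eps/2$ for all items $c$ with probability at least $1-\delta$. The number of operations and evaluations of weight functions is polynomial in $n$, $M$, $C$, $1/\eps$ and $\log(1/\delta)$.
\end{proposition}
\begin{proof}
Set $\eps'=\eps/(2n)$. We process the items in order and maintain
\begin{equation}\label{eq:invariant}
 |\log(z_d/Z_d)|\le(|S_d|-1)\eps' .
\end{equation}
This implies both the claimed accuracy and the hypothesis of Corollary~\ref{cor:sample}. For atoms, $z_d=q$ is exact.

Let $c$ be the next item, and let $\mathcal R_c$ be the set of reactions with product $c$. Draw $Y$ by choosing a reaction uniformly from $\mathcal R_c$ and sampling its reactants independently. Assume for now that these samples are exact. The law $\bar\pi$ of $Y$ and its computable counterpart $\tilde\pi$ are
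$$
 \bar\pi(y)=\frac1{|\mathcal R_c|}\sum_{\rho\in\mathcal R_c}\prod_i\frac{w_{d_i}(y_{d_i})}{Z_{d_i}},
 \qquad
 \tilde\pi(y)=\frac1{|\mathcal R_c|}\sum_{\rho\in\mathcal R_c}\prod_i\frac{w_{d_i}(y_{d_i})}{z_{d_i}} .
$$
Every $y\in\supp\pi_c$ has an admissible reaction, so $\pi_c\le CR\,\bar\pi$. Every reaction has at least two reactants, so \eqref{eq:invariant} gives $|\log(\tilde\pi/\bar\pi)|\le(|S_c|-2)\eps'\le1/2$ on $\supp\bar\pi$. Therefore $V=w_c(Y)/\tilde\pi(Y)$ satisfies
$$
 |\log(\EE V/Z_c)|\le(|S_c|-2)\eps',\qquad 0\le V\le3CR\,\EE V .
$$
Let $z_c$ be the mean of $\ell=\lceil18(CR/\eps')^2\log(4M/\delta)\rceil$ independent copies of $V$. By Hoeffding's inequality, $z_c$ has relative error at most $\eps'/2$ as an estimate of $\EE V$, except with probability $\delta/(2M)$. In that case $|\log(z_c/\EE V)|\le\eps'$, and \eqref{eq:invariant} holds for $c$.

Finally, replace each of the at most $9\ell$ exact samples by an independent run of Algorithm~\ref{alg:sample} with error $\delta/(18\ell M)$. This increases the failure probability for $c$ by at most $\delta/(2M)$. A union bound over the items finishes the proof.
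\end{proof}

Returning to circuits, we obtain the two main results.

\begin{theorem}\label{thm:cond}
There is a randomized algorithm that receives $\alpha>0$, a circuit of size $m$ with complex weights and leaves, an upper bound $\kappa<\infty$ on its condition number, and $0<\eps,\delta<1$, and that returns
\begin{itemize}
\item[(a)] a number $\widehat Z$ with $|\widehat Z-Z(f)|\le\eps Z(f)$ with probability at least $1-\delta$;
\item[(b)] if $f\ne0$, a random $x\in\Sigma^n$ whose law is within total variation distance $\delta$ of $\pi_f$.
\end{itemize}
Its running time is bounded by a fixed polynomial in $m$, $q$, $(m\kappa)^\alpha$, $1/\eps$ and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
We first identify the blocks that vanish. Each term in the defining sum of a block $c$, in Definition~\ref{def:circuit} or in \eqref{eq:context}, has the form $c_{\{e\}}$. Since $\kappa<\infty$, the block vanishes exactly when all of these terms do. A term vanishes exactly when its weight or one of its factors does. Hence the vanishing blocks can be found recursively from the leaves. If $f=0$, we return $\widehat Z=0$.

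Otherwise, $f$ is an item of the family in Lemma~\ref{lem:sep}. We have $n\le m$, and each weight function can be evaluated in $O(m)$ operations. Proposition~\ref{prop:Z}, with failure probability $\delta/2$, gives (a). Running Algorithm~\ref{alg:sample} for $f$ with the resulting estimates and error $\delta/2$ gives (b).
\end{proof}

\begin{theorem}\label{thm:smoothed}
Fix $\alpha>0$. Consider a circuit of size $m$ with arbitrary architecture, leaves and nominal weights, perturbed according to \eqref{eq:perturb}, and let $0<\eps,\delta,\delta_0<1$. There is an algorithm with running time polynomial in
$$
 m,\quad q,\quad 1/\sigma,\quad 1/\delta_0,\quad 1/\eps,\quad \log(1/\delta)
$$
that, with probability at least $1-\delta_0$ over the perturbation, meets both guarantees of Theorem~\ref{thm:cond} for the perturbed circuit.
\end{theorem}
\begin{proof}
Run the algorithm of Theorem~\ref{thm:cond} with the bound on $\kappa$ from Lemma~\ref{lem:smooth}.
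\end{proof}

\begin{remark}
Theorem~\ref{thm:smoothed} also covers marginal and conditional inference. Evidence of the form $x_i\in\Sigma_i$, $i\in[n]$, is imposed by multiplying the leaves by indicator functions, and the theorem allows arbitrary leaves. By a union bound, for polynomially many such queries chosen independently of the perturbation, one can approximate their probabilities to relative error $\eps$ and sample from the conditional distributions.

For $\alpha=2$ and real circuits, the sampler also provides gradients of the log-likelihood. Indeed,
$$
 \theta_e\,\frac{\partial\log Z(f)}{\partial\theta_e}=2\,\EE_{x\sim\pi_f}\Big[\frac{f_{\{e\}}(x)}{f(x)}\Big],
$$
and the ratio on the right has second moment at most $\kappa^2$.
\end{remark}

\begin{remark}
The perturbation does not make \emph{exact} normalization easier, as the interpolation argument of Lipton \cite{Lipton91} shows. Let $\alpha=2$ and let the $\xi_e$ be uniform on $[-1,1]$. Suppose that an algorithm computes $Z(f)$ exactly with probability at least $1-1/(16n)$ over the perturbation. Replacing $\xi$ by $(1-t)\xi$ turns $Z(f)$ into a polynomial in $t$ of degree at most $2n-2$. For $0\le t\le1/(16mn)$, the law of $(1-t)\xi$ is within total variation distance $1/(16n)$ of the law of $\xi$. With probability at least $3/4$, the algorithm is thus correct at $2n-1$ fixed values of $t$ in this range. Interpolating to $t=1$ then yields the normalizing constant for the arbitrary nominal weights, whose computation is \#P-hard.
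\end{remark}

\section{Conclusions}

Approximate normalization and sampling of a squared decomposable circuit require no restriction on its architecture. Their cost is polynomial in the size of the circuit and in a condition number, and a small random perturbation of any weights makes this condition number polynomial. The same is true for every fixed positive power of $|f|$. The signs of the weights enter the analysis only through the separator property of Definition~\ref{def:sep}, so the sampler applies to any other family of distributions that has this property and whose weights can be evaluated.

The results have three limitations. The worst-case complexity remains open for circuits with a superpolynomial condition number, such as the difference of two nearly equivalent models. The smoothed bound requires an independent perturbation of each rule, and it does not cover shared weights. Finally, the degrees of our polynomial bounds are very large, and we make no claim that the algorithm is practical as stated.

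\end{document}
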